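# Gaussian process priors under arbitrary convex constraints: support, consistency and rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Side information about a distribution, such as known marginals or means, can be built into a nonparametric prior. Tang and Rao imposed one marginal constraint on a sigmoid Gaussian process prior. They proved large support and weak consistency for continuous conditional densities on a compact space. We extend their prior to general convex constraints, including several overlapping marginals. The posterior is Hellinger consistent at every distribution that satisfies the constraints and has finite relative entropy with respect to the centering distribution. No compactness, continuity or further moment condition is needed. For the original prior, these distributions form exactly the Kullback–Leibler support. With a random lengthscale, the posterior contracts at adaptive, near-minimax rates, however rough the prescribed marginals are. Finally, we show that the entropy condition cannot be relaxed to any sublinear moment of the log density ratio, even for weak consistency of the original model.

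## 1 Introduction

A Gaussian process prior lets a statistician model a density without committing to its shape. Often, though, part of that shape is already known. Suppose that a survey records age, education and income, while census tables give the joint law of each pair. A useful prior should reproduce the three tables and leave the remaining dependence free. We would also like its posterior to recover that dependence.

Tang and Rao [1] treat the case of one known marginal $p_A$. Writing $x$ for the constrained coordinates and $y$ for the others, they use the random density

$$
f_\lambda(x,y)=p_A(x)\,\frac{\pi_0(y\mid x)\,\sigma(\lambda(x,y))}{\mathcal Z_\lambda(x)},\qquad 
\mathcal Z_\lambda(x)=\int\pi_0(y\mid x)\,\sigma(\lambda(x,y))\,dy. \tag{1}
$$

Here $\pi_0$ is a centering density, $\sigma(t)=1/(1+e^{-t})$, and $\lambda$ is a Gaussian process (GP). Their main theorem assumes a compact sample space and a positive, continuous $\pi_0$. It places every density with marginal $p_A$ and continuous conditional in the Kullback–Leibler (KL) support, which gives weak consistency. They leave open multiple marginal constraints, mean constraints, strong consistency and rates.

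We address these four questions together. The main difficulty is that constraints make the model nonlocal. On an unbounded space, the values of $\lambda$ far from the data can affect the density everywhere, so covering the sample paths on a compact set need not cover the densities. We instead construct a cover directly in the space of densities, using two independent GPs obtained from $\lambda$ by adding and subtracting the same noise.

## 2 Related work

Kessler, Hoff and Dunson [2] prescribe the prior law of a functional by modifying the prior as a whole. We modify each draw, using the information projection of Csiszár [3]. This way of constructing a prior is due to Kitamura and Otsu [4] and Shin [5], who consider moment conditions. Duan, Cho and Yin [6] study relaxations of finite-dimensional projected priors. The sigmoid GP density that we project is that of Adams, Murray and MacKay [7].

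For logistic GP priors with a compact index set, consistency is proved in [8, 9] and rates in [10, 11]. Tokdar [12] and Kim et al. [13] obtain adaptive rates for conditional densities. Norets and Petterson [14] use a polynomial prior to attain the exact minimax rate for conditional densities, which in their setting is better than ours by a logarithmic factor. A recent paper [15] derives Hellinger consistency from KL support for Gaussian location mixtures. We know of no earlier consistency or rate theorem for GP priors under overlapping marginal constraints or general convex constraints.

Our covering argument combines two classical devices. One is the independence of the sum and difference of i.i.d. Gaussian vectors, used by Fernique [16]. The other is the counting of disjoint balls by their probability, as in Kuelbs and Li [17]. We pass from covers to posteriors by the square-root method of Walker [18].

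## 3 Problem statement and proposed approach

Let $Z_1,\dots,Z_n$ be i.i.d. from $P_0$ on a closed set $\mathcal X\subseteq\mathbb R^d$. We write $Pg=\int g\,dP$ and $\|g\|_K=\sup_K|g|$. The Hellinger distance is given by $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $d_H^2\le \mathrm{KL}$.

Fix a centering distribution $Q$ on $\mathcal X$. Let $\mathcal L$ be the linear space of Borel functions $g$ with $Qe^{t|g|}<\infty$ for all $t>0$. The side information is a set $\mathcal C$ of distributions satisfying the following condition.

**(C)** $\mathcal C$ is convex. The set $\{P\in\mathcal C:\mathrm{KL}(P,Q)\le r\}$ is closed in total variation for every finite $r$, and nonempty for some $r$.

The main example is that of *marginal constraints*: the subvector $Z_{A_j}$ has law $p_j$ for $j=1,\dots,m$, where the sets $A_j$ may overlap. One may also add constraints $Pg=t$ or $Pg\le t$ with $g\in\mathcal L$, since such a $g$ is uniformly integrable over KL balls by (7) below. In these examples, (C) asks only that some feasible distribution have finite entropy relative to $Q$.

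### 3.1 The constrained model

We make the following assumption on the process.

**(G)** The GP $\lambda$ has continuous paths, a bounded mean and a bounded variance. Its kernel satisfies $\iint k\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$ on $\mathcal X$.

Squared exponential and Matérn kernels satisfy (G), since their spectral densities are positive. On a compact space, the last condition says that the reproducing kernel Hilbert space (RKHS) is uniformly dense in the continuous functions. This is the richness condition used in [1]. Bounded mean and variance imply that $\lambda\in\mathcal L$ almost surely.

For $0\le c\in\mathcal L$, define

$$
J_c(P)=\mathrm{KL}(P,Q)+Pc,\qquad P[c]=\operatorname*{argmin}_{P\in\mathcal C}J_c(P).
$$

Our random distribution is

$$
P_\lambda=P[c_\lambda],\qquad c_\lambda=-\log\sigma(\lambda). \tag{2}
$$

It is the information projection onto $\mathcal C$ of the distribution proportional to $\sigma(\lambda)Q$. We write $\Pi$ for the prior and $\Pi_n$ for the posterior. The first lemma collects the properties of the projection that we need. All proofs are in the appendices.

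**Lemma 1.** *Assume (C), let $c,c'\in\mathcal L$ be nonnegative, and put $\psi(t)=e^{|t|}-1-|t|$.*

*(a) $P[c]$ exists and is unique. For every $P\in\mathcal C$,*

$$
\mathrm{KL}(P,P[c])\le J_c(P)-J_c(P[c])\le J_c(P)+\log Qe^{-c}.
$$

*(b) $\mathrm{KL}(P[c],P[c'])\le P[c]\,\psi(c'-c)$. In particular, $\mathrm{KL}(P_\lambda,P_{\lambda'})\le P_\lambda\psi(\lambda'-\lambda)$ for $\lambda,\lambda'\in\mathcal L$.*

*(c) $P[c1_{\{|z|\le l\}}]\to P[c]$ in total variation as $l\to\infty$, and $\lambda\mapsto P_\lambda$ is measurable.*

*(d) Under marginal constraints, suppose that $P\in\mathcal C$ has $Q$-density $\exp\{\sum_ju_j(z_{A_j})-c(z)\}$ with $u_j\in L^1(p_j)$. Then $P=P[c]$.*

To recover (1), take $Q=p_A\pi_0$ and the single constraint $p_A$. Jensen's inequality gives $0\le-\log\mathcal Z_\lambda(x)\le E_Q(c_\lambda\mid x)$, so part (d) applies. Thus **the prior of Tang and Rao is a special case of (2)**.

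### 3.2 Support of the prior

Recall that $P_0$ is in the KL support if $\Pi\{\mathrm{KL}(P_0,P_\lambda)<\epsilon\}>0$ for every $\epsilon>0$.

**Theorem 1.** *Under (C) and (G), the KL support contains*

$$
\mathcal F=\{P\in\mathcal C:\mathrm{KL}(P,Q)<\infty\}.
$$

*It equals $\mathcal F$ when the constraints prescribe the marginals of disjoint blocks, and under $Q$ these blocks are independent with the prescribed laws. In particular, it equals $\mathcal F$ for model (1).*

The distributions considered in [1] have bounded $Q$-densities, so Theorem 1 contains the main theorem there.

That theorem also fixes the parameters of $p_A(\cdot\mid\phi)$ and $\pi_0(\cdot\mid\cdot\,;\theta,\phi)$. We can let them be random.

**Corollary 1.** *In model (1), assume (G) and give $(\theta,\phi)$ any prior independent of $\lambda$. Let $P_0$ have marginal $P_{0,A}$ and conditional $q_0$. Then $P_0$ is in the KL support if and only if, for every $\epsilon>0$, there is positive prior probability that*

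$$
\mathrm{KL}(P_{0,A},p_A(\cdot\mid\phi))<\epsilon
\quad\text{and}\quad
\int \mathrm{KL}\big(q_0(\cdot\mid x),\pi_0(\cdot\mid x;\theta,\phi)\big)\,P_{0,A}(dx)<\infty .
$$

## 4 Posterior consistency and rates

### 4.1 Strong consistency

The key intermediate result is a covering bound that depends on neither $Q$ nor $\mathcal C$. We allow the kernel to depend measurably on a random hyperparameter $a$.

**Lemma 2.** *Assume (C). Given $a$, let $\lambda$ be a continuous GP with a fixed bounded mean and kernel $k_a$. Let $\xi^*$ be a continuous centered GP with kernel $k^*$ and variance at most $v$. Suppose that, for each $a$, $k^*-2k_a$ is the kernel of a continuous GP.*

*Let $K\subseteq\mathcal X$ be compact, $0<\epsilon\le1$, $N\ge1$ and $\beta=\Pr(\|\xi^*\|_K\le\epsilon)$. Then there is a union $B$ of at most $N$ closed Hellinger balls of radius $C_v\epsilon$ such that*

$$
\Pi\{P_\lambda(K^c)\le\epsilon^2,\ P_\lambda\notin B\}\le\frac{2}{N\beta^3}.
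$$

*The constant $C_v\ge1$ depends only on $v$.*

For a fixed kernel $k$, one takes $k^*=2k$. This leads to our main result.

**Theorem 2.** *Assume (C) and (G). For every $P_0$ in the KL support, and hence for every $P_0\in\mathcal C$ with $\mathrm{KL}(P_0,Q)<\infty$,*

$$
\Pi_n\{d_H(P_\lambda,P_0)>\delta\}\to0\qquad\text{for every }\delta>0 .
$$

*The convergence is almost sure and exponentially fast.*

### 4.2 Adaptive contraction rates

Now let $\mathcal X=\mathbb R^d$. Given $a$, let $\lambda$ be centered with kernel $k_a(z,z')=\exp(-a^2|z-z'|^2/2)$. Following [11], give $a$ a density $g$ on $[1,\infty)$ such that, for some $c_1,c_2>0$ and all large $a$,

$$
e^{-c_1L(a)}\le g(a)\le e^{-c_2L(a)},\qquad L(a)=a^d\log^{d+1}a. \tag{3}
$$

Let $C^\alpha(\mathbb R^d)$ be the usual space of functions with finite $\alpha$-Hölder norm. Its members are bounded.

**Theorem 3.** *Assume (C). The conclusions of Theorems 1 and 2 hold for the prior (3).*

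*Suppose further that $P_0$ is the information projection of $e^wQ/Qe^w$ onto $\mathcal C$, where $w\in C^\alpha(\mathbb R^d)$ and $\alpha>0$. Suppose also that $P_0(|Z|>t)\le Ce^{-ct^b}$ for all $t>0$ and some $b,c,C>0$. Then, for a sufficiently large constant $M$,*

$$
\Pi_n\Big\{d_H(P_\lambda,P_0)>M\,n^{-\alpha/(2\alpha+d)}(\log n)^{(d+1)/2+d/b}\Big\}\to0
\quad\text{in probability.}
$$

The prior depends on neither $\alpha$ nor $b$. Under marginal constraints, Lemma 1(d) shows that the smoothness hypothesis holds for any $P_0\in\mathcal C$ with

$$
\log\frac{dP_0}{dQ}(z)=w(z)+\sum_ju_j(z_{A_j}),\qquad u_j\in L^1(p_j).
$$

Only $w$ has to be smooth. The $u_j$ may be unbounded and nowhere continuous.

The power of $n$ is the minimax one for Hölder balls, and marginal constraints do not in general improve it. Indeed, the usual lower bound perturbs the uniform density on a cube by disjoint bumps. If these are tensor products of mean-zero functions, no proper marginal changes.

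## 5 An example at the boundary of the entropy condition

A distribution outside the KL support could still be recovered by the posterior. We now show that this can fail in the original model, for a very simple truth.

Take $d=2$ and let $\lambda$ be centered, with any fixed squared exponential kernel. In (1), let

$$
p_A=\mathrm{Unif}(0,1),\qquad \pi_0(\cdot\mid x)=N(0,1/\tau(x)),\qquad P_0=\mathrm{Unif}(S), \tag{4}
$$

where $S=(0,1)\times(1,2)$ and $\tau:(0,1)\to[1,\infty)$ is continuous. The centering density is positive and continuous on $(0,1)\times\mathbb R$. On $S$,

$$
\log\frac{dP_0}{dQ}=\frac{\tau y^2-\log\tau+\log2\pi}{2}\in[\tau/4,\,3\tau]. \tag{5}
$$

So $\mathrm{KL}(P_0,Q)$ is finite exactly when $\tau$ is integrable. The set

$$
U=\{P:P(3/2<Y<2)>2/5\}
$$

is a weak neighborhood of $P_0$.

**Theorem 4.** *Consider the model (4).*

*(a) Let $\tau(x)=x^{-\gamma}$. If $0\le\gamma<1$, the posterior is Hellinger consistent. If $\gamma>1$, then $\Pi_n(U)\to0$ in probability.*

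*(b) Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Psi(t)/t\to0$ as $t\to\infty$. There is a $\tau$ for which*

$$
P_0\,\Psi\Big(\log\frac{dP_0}{dQ}\Big)<\infty, \tag{6}
$$

*and yet $\Pi_n(U)\to0$ in probability along a subsequence.*

The cause is saturation of the sigmoid. The few observations with large $\tau(X_i)$ drive $\lambda$ to a scale larger than $\sqrt n$. Then $\sigma(\lambda)$ is close to one on most of $S$, and the fitted density keeps the shape of $\pi_0$ there.

## 6 Conclusions

Finite entropy relative to the centering distribution gives strong consistency under general convex constraints. For the prior of [1], it also describes the KL support exactly, and it cannot be replaced by a condition of the form (6).

Several questions remain. Theorem 4 does not classify all truths of infinite entropy, and it leaves $\gamma=1$ undecided. For random $(\theta,\phi)$ we have proved only the support result, and with it weak consistency. We have not optimized the logarithmic factor in Theorem 3. Finally, the exact sampler of [1] applies to one marginal constraint, and we do not provide one for general $\mathcal C$.

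## Appendix A: Support and consistency

### A.1 Standard facts

*Entropy.* The Donsker–Varadhan formula states that $\mathrm{KL}(P,P')$ is the supremum of $Pg-\log P'e^g$ over bounded continuous $g$. For any $g$ that is nonnegative or $P$-integrable,

$$
Pg\le \mathrm{KL}(P,P')+\log P'e^g. \tag{7}
$$

In particular, $\mathcal L\subseteq L^1(P)$ whenever $\mathrm{KL}(P,Q)<\infty$.

*Projection* [3, Theorems 2.1 and 2.2]. On a convex set closed in total variation, $\mathrm{KL}(\cdot,R)$ has a unique minimizer if it is finite somewhere. A minimizer $P^*$ with finite value over any convex set satisfies $\mathrm{KL}(P,R)\ge \mathrm{KL}(P,P^*)+\mathrm{KL}(P^*,R)$ for all $P$ in that set.

*Gaussian measures* [19]. Let $\xi$ be a centered Gaussian element of a separable Banach or Fréchet space, with RKHS $\mathbb H$. Its support is a closed linear subspace, and the closed unit ball $\mathbb H_1$ is compact. For $h\in\mathbb H$ and a symmetric Borel set $T$,

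$$
\Pr(\xi\in h+T)\ge e^{-\|h\|_{\mathbb H}^2/2}\Pr(\xi\in T). \tag{8}
$$

If $T$ is also convex, Anderson's inequality gives $\Pr(\xi+x\in T)\le\Pr(\xi\in T)$ for every $x$. Let $V$ be a centered real variable, jointly Gaussian with $\xi$. Tilting by $e^{\pm V}$ translates $\xi$, so for symmetric convex $T$ of positive probability,

$$
E(e^{|V|}\mid \xi\in T)\le2e^{\operatorname{Var}(V)/2}. \tag{9}
$$

In a Banach space, Fernique's theorem gives $Ee^{t\|\xi\|}\le Ce^{Ct^2}$. Borell's inequality gives $\Pr\{\operatorname{dist}(\xi,r\mathbb H_1)>s\}\le e^{-r^2/2}$ whenever $\Pr(\|\xi\|\le s)\ge1/2$.

*Posterior denominator* [20]. Let $p_\lambda$ and $p_0$ be $Q$-densities, and put $R_n(\lambda)=\prod_{i\le n}(p_\lambda/p_0)(Z_i)$. If $P_0$ is in the KL support, then for every $t>0$,

$$
e^{tn}\int R_n\,d\Pi\to\infty\quad\text{almost surely.} \tag{10}
$$

### A.2 Proof of Lemma 1

(a) With $Q^c=e^{-c}Q/Qe^{-c}$, we have $\mathrm{KL}(P,Q^c)=J_c(P)+\log Qe^{-c}$. By (C) and (7), $J_c$ is finite somewhere on $\mathcal C$. Since $J_c\ge \mathrm{KL}(\cdot,Q)$, the minimization can be restricted to one of the closed sets in (C). The projection theorem gives existence, uniqueness and the first inequality. The second follows from $\mathrm{KL}(P[c],Q^c)\ge0$.

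(b) Put $P=P[c]$, $P'=P[c']$ and $\Delta=c'-c$. Both distributions have finite entropy relative to $Q$, so both integrate $c$ and $c'$. Assume $P\psi(\Delta)<\infty$, as otherwise there is nothing to prove. By (a) and (7),

$$
J_{c'}(P')=J_c(P')+P'\Delta\ge J_c(P)+\mathrm{KL}(P',P)+P'\Delta\ge J_c(P)-\log Pe^{-\Delta}.
$$

Applying (a) again,

$$
\mathrm{KL}(P,P')\le J_{c'}(P)-J_{c'}(P')\le P\Delta+\log Pe^{-\Delta}\le P(e^{-\Delta}-1+\Delta)\le P\psi(\Delta).
$$

The second assertion follows because $\log\sigma$ is 1-Lipschitz.

(c) Let $c_l=c1_{\{|z|\le l\}}$, $P_l=P[c_l]$ and $P=P[c]$. Then $\mathrm{KL}(P_l,Q)\le J_{c_l}(P_l)\le J_c(P)$. For every $t>0$, (a) and (7) give

$$
\mathrm{KL}(P_l,P)\le J_c(P_l)-J_c(P)\le P_l(c-c_l)\le t^{-1}\{J_c(P)+\log Qe^{t(c-c_l)}\}.
$$

Let $l\to\infty$, then $t\to\infty$, and use Pinsker's inequality.

By (b), each truncated projection is continuous in $\lambda$ under locally uniform convergence. Their limit is therefore a Borel map into $L^1(Q)$, and so has a jointly measurable density.

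(d) We have $\mathrm{KL}(P,Q)\le\sum_jp_j|u_j|<\infty$. Every $P'\in\mathcal C$ of finite entropy satisfies $J_c(P')=\mathrm{KL}(P',P)+\sum_jp_ju_j$, which is smallest at $P'=P$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Let $P_0\in\mathcal F$ and $\rho=P_0+Q$. Lemma 1(a) gives

$$
\mathrm{KL}(P_0,P_\lambda)\le F(\lambda):=\mathrm{KL}(P_0,Q)-P_0\log\sigma(\lambda)+\log Q\sigma(\lambda).
$$

The functional $F$ is continuous on $L^1(\rho)$, since $\sigma$ and $\log\sigma$ are Lipschitz.

Choose a bounded continuous $g$ with $\mathrm{KL}(P_0,Q)-P_0g+\log Qe^g<\epsilon$. Subtracting a constant, we may assume $\sup g<0$. Then $\sigma^{-1}(e^g)$ is bounded and lies in the open set $\{F<\epsilon\}$.

By (G), $\lambda$ is a Gaussian element of $L^1(\rho)$. For nonzero $u\in L^\infty(\rho)$, the variable $\int u\lambda\,d\rho$ has positive variance, by (G) with $\nu=u\rho$. The Hahn–Banach theorem then shows that $\lambda$ has full support in $L^1(\rho)$. Hence $\Pi(F<\epsilon)>0$, which proves the inclusion.

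For the converse, assume that the blocks are disjoint and independent under $Q$, with laws $p_j$. Put $\bar c_j=E_Q(c\mid Z_{A_j})$. We claim that

$$
dP[c]/dQ\le\exp\Big(\sum_j\bar c_j\Big). \tag{11}
$$

First let $c$ be bounded. Carlier and Laborde [21] prove that, if $\kappa$ is bounded above and away from zero, there are bounded $u_j$ for which $\kappa e^{\sum u_j}\bigotimes_jp_j$ has marginals $p_j$. For $m=1$ this is immediate. Apply it to $\kappa=E_Q(e^{-c}\mid Z_{A_1},\dots,Z_{A_m})$. By Lemma 1(d), $P[c]=e^{\sum u_j-c}Q$, and $\sum_jp_ju_j=J_c(P[c])\ge0$.

The $j$th constraint reads $E_Q(e^{\sum u_i-c}\mid Z_{A_j})=1$. Jensen's inequality and independence give

$$
u_j+\sum_{i\ne j}p_iu_i\le\bar c_j .
$$

Summing over $j$ proves (11) for bounded $c$. Lemma 1(c) extends it to all nonnegative $c\in\mathcal L$.

For $P_0\in\mathcal C$, (11) yields

$$
\mathrm{KL}(P_0,Q)\le \mathrm{KL}(P_0,P_\lambda)+m\,Qc_\lambda . \tag{12}
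$$

A member of the KL support belongs to $\mathcal C$, which here is closed in total variation. By (12), it belongs to $\mathcal F$. ∎

For the corollary, the chain rule writes the divergence from $P_0$ to the model as

$$
\mathrm{KL}(P_{0,A},p_A(\cdot\mid\phi))+\mathrm{KL}(P_0,P_\lambda),
$$

where $P_\lambda$ is built from the constraint $P_{0,A}$ and $Q=P_{0,A}\,\pi_0(\cdot\mid\cdot\,;\theta,\phi)$. The integral in the corollary is $\mathrm{KL}(P_0,Q)$. If it is finite, the second term is below any $\epsilon$ with positive probability. If it is infinite, the second term is almost surely infinite, by (12). Fubini's theorem completes the proof. ∎

### A.4 Proof of Lemma 2

*Two independent processes.* Given $a$, take centered continuous GPs $\xi,\zeta_1,\zeta_2$, independent of each other and of $\lambda$. Let $\xi$ have kernel $k_a$, and let each $\zeta_i$ have kernel $k^*-2k_a$. Set

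$$
\lambda_1=\lambda+\xi+\zeta_1,\qquad\lambda_2=\lambda-\xi+\zeta_2 .
$$

Given $a$, these processes are jointly Gaussian. Each has kernel $k^*$, and their cross-covariance is $k_a-k_a=0$. Their joint law does not depend on $a$, so they are also unconditionally independent.

*Both projections can be near $P_\lambda$.* Let $T$ be the event that $\|\xi\|_K$, $\|\zeta_1\|_K$ and $\|\zeta_2\|_K$ are all at most $\epsilon$. Each of these three processes becomes a copy of $\xi^*$ when a suitable independent centered GP is added. Anderson's inequality therefore gives $\Pr(T\mid a,\lambda)\ge\beta^3$.

On $T$, we have $\psi(\lambda_i-\lambda)\le\psi(2\epsilon)\le5\epsilon^2$ throughout $K$. For $z\notin K$, (9) gives

$$
E\{\psi(\lambda_i(z)-\lambda(z))\mid T,a,\lambda\}\le2e^{v/2}.
$$

Put $C_0=5+2e^{v/2}$ and $\delta=2\sqrt{C_0}\,\epsilon$. If $P_\lambda(K^c)\le\epsilon^2$, Lemma 1(b) gives

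$$
E\{d_H^2(P_\lambda,P_{\lambda_i})\mid T,a,\lambda\}\le C_0\epsilon^2=\delta^2/4 .
$$

For such $\lambda$, Markov's inequality shows that

$$
\Pr\Big\{\max_{i=1,2}d_H(P_\lambda,P_{\lambda_i})\le\delta\ \Big|\ a,\lambda\Big\}\ge\beta^3/2. \tag{13}
$$

*The cover.* Call $P$ *heavy* if $\Pr\{d_H(P,P_{\lambda_2})\le2\delta\}\ge1/N$. Heavy points more than $4\delta$ apart have disjoint $2\delta$-balls. A maximal family of such points therefore has at most $N$ members. Let $B$ be the union of the closed $5\delta$-balls around them. It contains every point within $\delta$ of a heavy point.

Suppose that $P_\lambda\notin B$ and that the event in (13) occurs. Then $P_{\lambda_1}$ is not heavy, and $d_H(P_{\lambda_1},P_{\lambda_2})\le2\delta$. By independence, these two things happen together with probability at most $1/N$. Comparing with (13) proves the lemma, with $C_v=10\sqrt{C_0}$. ∎

### A.5 Proof of Theorem 2

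**Lemma 3.** *In the setting of Lemma 2, suppose that $P_0\ll Q$ and $P_0(K^c)\le\epsilon^2/4$. Put*

$$
I_n(\epsilon)=\int_{d_H(P_\lambda,P_0)>4C_v\epsilon}R_n\,d\Pi .
$$

*Then $E_0I_n(\epsilon)^{1/2}\le4\beta^{-3/2}e^{-n\epsilon^2/8}$.*

*Proof.* Suppose that $P_\lambda$, for $\lambda\in E$, lies in a convex set at Hellinger distance at least $t$ from $P_0$. Then

$$
E_0\Big(\int_ER_n\,d\Pi\Big)^{1/2}\le e^{-nt^2/2}. \tag{14}
$$

Indeed, the $i$th observation multiplies the integral by $(\hat p/p_0)(Z_i)$. Here $\hat p$ is a mixture over $E$ determined by the earlier observations, and $\int\sqrt{\hat pp_0}\,dQ\le1-t^2/2$. Both kinds of convex set used below are closed under such mixtures.

Apply Lemma 2 with $N=e^{n\epsilon^2}$, and split the domain of $I_n(\epsilon)$ into three parts.

* The set $\{P:P(K^c)>\epsilon^2\}$ is convex and at distance at least $\epsilon/2$ from $P_0$.
* Each ball of $B$ that meets the domain is convex and at distance at least $2\epsilon$ from $P_0$.
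* The remainder has prior mass at most $2/(N\beta^3)$.

Use (14) on the first two parts, and $E_0R_n\le1$ with Jensen's inequality on the third. Since the square root is subadditive,

$$
E_0I_n(\epsilon)^{1/2}\le e^{-n\epsilon^2/8}+Ne^{-2n\epsilon^2}+\{2/(N\beta^3)\}^{1/2}\le4\beta^{-3/2}e^{-n\epsilon^2/8}.\qquad∎
$$

To prove Theorem 2, take $k^*=2k$. Choose $\epsilon\le1$ with $4C_v\epsilon\le\delta$, and a compact $K$ with $P_0(K^c)\le\epsilon^2/4$. Then $\beta$ is positive and does not depend on $n$. By Lemma 3, Markov's inequality and the Borel–Cantelli lemma, $I_n(\epsilon)\le e^{-n\epsilon^2/8}$ eventually, almost surely. Now apply (10) with $t=\epsilon^2/16$. ∎

## Appendix B: Proof of Theorem 3

Constants denoted $C$ may change from line to line. We use the following small ball bound, which is [11, Lemma 4.6] after rescaling. If $\xi$ is centered with kernel $k_a$ and $K=[-R,R]^d$, then for $a,R\ge1$ and $\epsilon\le1/2$,

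$$
-\log\Pr(\|\xi\|_K\le\epsilon)\le C(Ra)^d\log^{d+1}(Ra/\epsilon). \tag{15}
$$

**Step 1: the numerator.** The spectral density of $k_a$ is $(2\pi)^{-d/2}a^{-d}e^{-|\omega|^2/(2a^2)}$. For $a\in[2^{j-1},2^j)$, put $k^*=2^{d+1}k_{2^j}$. Then $k^*-2k_a$ has a nonnegative spectral density with Gaussian decay, so it is the kernel of a continuous GP.

Lemma 3 therefore applies, with $v=2^{d+1}$, to the prior conditioned on each of these dyadic intervals. Sum over the intervals that meet $[1,\bar a]$, where $\bar a\ge2$, and use (15). If $P_0(K^c)\le\epsilon^2/4$, we obtain

$$
E_0I_n(\epsilon)^{1/2}\le\Pr(a>\bar a)^{1/2}+\exp\big\{C(R\bar a)^d\log^{d+1}(R\bar a/\epsilon)-n\epsilon^2/8\big\}. \tag{16}
$$

By (3), the first term is at most $e^{-c_2L(\bar a)/4}$ for large $\bar a$.

**Step 2: support and consistency.** Theorem 1 extends to this prior by conditioning on $a$ and using (12). For Theorem 2, fix $\epsilon$ and $R$ as before, and choose $L(\bar a)=sn$ with $s>0$ small. Both terms in (16) are then exponentially small, and the argument of A.5 applies.

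**Step 3: prior mass.** Subtract a constant from $w$ so that $\sup w<0$. Then $\lambda_0=\sigma^{-1}(e^w)$ belongs to $C^\alpha(\mathbb R^d)$, and $P_0=P_{\lambda_0}$. Set

$$
a_n=n^{1/(2\alpha+d)},\quad \epsilon_n=a_n^{-\alpha},\quad R=R_0(\log n)^{1/b},\quad D_n=(Ra_n)^d\log^{d+1}n,
$$

with $R_0$ so large that $P_0(K^c)\le1/n$ for large $n$. Note that $a_n^d=n\epsilon_n^2$.

Let $\chi$ be smooth, equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$. The function $u=\chi(\cdot/R)\lambda_0$ has Hölder norm bounded uniformly in $R\ge1$. Let $\kappa$ be a real Schwartz function whose Fourier transform is one near zero and vanishes outside the unit ball. For $a\in[a_n,2a_n]$, put $h=u*a^d\kappa(a\,\cdot)$.

All moments of $\kappa$ of positive order vanish. Taylor's formula therefore gives the first bound below, and the second is immediate:

$$
\|h-\lambda_0\|_K\le C\epsilon_n,\qquad\|h-\lambda_0\|_\infty\le C .
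$$

Since $\hat h$ is supported in $\{|\omega|\le a\}$, the spectral formula for the RKHS norm gives

$$
\|h\|_{\mathbb H_a}^2\le Ca^d\|u\|_2^2\le C(Ra)^d .
$$

Let $\xi$ be centered with kernel $k_a$. Splitting over $K$ and $K^c$, and using (9),

$$
E\{P_0\psi(|h-\lambda_0|+|\xi|)\mid\|\xi\|_K\le\epsilon_n\}\le C'\epsilon_n^2 .
$$

By Markov's inequality and (15), the symmetric set

$$
T=\{\xi:P_0\psi(|h-\lambda_0|+|\xi|)\le2C'\epsilon_n^2\}
$$

has probability at least $e^{-CD_n}$. Lemma 1(b) gives $\mathrm{KL}(P_0,P_\lambda)\le2C'\epsilon_n^2$ for $\lambda\in h+T$. Apply (8), and integrate over $a\in[a_n,2a_n]$ using (3). This yields

$$
\Pi\{\mathrm{KL}(P_0,P_\lambda)\le2C'\epsilon_n^2\}\ge e^{-CD_n}. \tag{17}
$$

**Step 4: the rate.** Let $\Pi'$ be the prior conditioned on the event in (17). Jensen's inequality gives

$$
\log\int R_n\,d\Pi\ge-CD_n-\int(-\log R_n)_+\,d\Pi' .
$$

Since $E_0(\log R_n)_+\le E_0R_n\le1$, the last integral has expectation at most $2C'n\epsilon_n^2+1=o(D_n)$. Hence, for some constant $C_1$, we have $\int R_n\,d\Pi\ge e^{-C_1D_n}$ with probability tending to one.

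In (16), take $\bar a=C_2Ra_n$ and $\epsilon=C_3(R^dD_n/n)^{1/2}$. For large $C_2$, the first term is at most $e^{-C_1D_n}$. The positive part of the exponent in the second term is $O(R^dD_n)$, so for large $C_3$ that term obeys the same bound. Markov's inequality now gives $I_n(\epsilon)/\int R_n\,d\Pi\to0$ in probability. Finally, $\epsilon$ is a constant multiple of $\epsilon_n(\log n)^{(d+1)/2+d/b}$. ∎

## Appendix C: Proof of Theorem 4

Put $G(t)=\int_0^1\min(\tau(x),t)\,dx$.

**Lemma 4.** *Suppose that, along a sequence of sample sizes, there are numbers $M=M_n$ with*

$$
M^2\asymp nG(M),\qquad G(M)\to\infty,\qquad
\lim_{u\downarrow0}\limsup_n\frac{G(uM)}{G(M)}=0. \tag{18}
$$

*Then $\Pi_n(U)\to0$ in probability along that sequence.*

*Proof.* We have $M\to\infty$ and $n=o(M^2)$. Dominated convergence gives $G(M)/M\to0$, so $M=o(n)$.

Write $Z_i=(X_i,Y_i)$ and $G_n(t)=\sum_i\min(\tau(X_i),t)$. For fixed $u>0$, the variance of $G_n(uM)$ is at most $nuMG(uM)=O(M^3)$. Thus

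$$
G_n(uM)=nG(uM)+o_P(M^2). \tag{19}
$$

Let $K=[0,1]\times[-1,2]$, $p_\lambda=\sigma(\lambda)/\mathcal Z_\lambda$ and $\ell_n(\lambda)=\prod_ip_\lambda(Z_i)$. The RKHS $\mathbb H$ is dense in $C(K)$. By the spectral representation, its elements are real analytic on $\mathbb R^2$ and vanish at infinity.

**Step 1: the denominator is large.** Choose $h_0\in\mathbb H$ with $h_0\ge2$ on $S$ and $h_0\le-2$ on $[0,1]\times[-\frac12,\frac12]$. Let $0<s\le1/8$. If $\|\lambda-sMh_0\|_K\le sM$, then $\sigma(\lambda)\ge1/2$ on $S$, and

$$
\mathcal Z_\lambda(x)\le e^{-sM}+2e^{-\tau(x)/8}\le3e^{-s\min(\tau(x),M)}.
$$

By (8), for large $M$,

$$
\int\ell_n\,d\Pi\ge\tfrac12\,6^{-n}\exp\{sG_n(M)-s^2M^2\|h_0\|_{\mathbb H}^2/2\}.
$$

Choose $s$ small and use (19). For some $c_0>0$, we get $\int\ell_n\,d\Pi\ge e^{c_0M^2}$ with probability tending to one.

**Step 2: a bound for numerators.** By (5), $\int_1^2p_\lambda(x,y)\,dy\le e^{3\tau(x)}$. Since $\pi_0([-1,1]\mid x)\ge1/2$, we also have $\mathcal Z_\lambda(x)\ge e^{-\|\lambda\|_K}/4$. Together these give

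$$
\int_1^2p_\lambda(x,y)\,dy\le4\exp\{3\min(\tau(x),\|\lambda\|_K)\}. \tag{20}
$$

Now $G_n(t)\le(1+t/M)G_n(M)$, and $G_n(M)\le CM^2$ with probability tending to one. On this event, (20), the Cauchy–Schwarz inequality and Fernique's theorem give, for every Borel set $E$,

$$
E_0\Big(\int_E\ell_n\,d\Pi\ \Big|\ X_1,\dots,X_n\Big)\le4^n\int_Ee^{3G_n(\|\lambda\|_K)}\,d\Pi\le4^ne^{C_1M^2}\Pi(E)^{1/2}. \tag{21}
$$

Call a sequence of sets *negligible* if its posterior mass tends to zero in probability. By Step 1 and Markov's inequality, it suffices that the left side of (21) be $o_P(e^{c_0M^2})$.

Take $r=2\sqrt{C_1}$. Borell's inequality and (21) show that, for every $\eta>0$,

$$
\Big\{\lambda:\inf_{h\in r\mathbb H_1}\|\lambda/M-h\|_K>\eta\Big\}\quad\text{is negligible.} \tag{22}
$$

**Step 3: neighborhoods of a fixed $h$.** We claim that for each $h\in\mathbb H$ there is $\eta>0$ such that

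$$
E_{h,\eta}=\{\lambda:\|\lambda/M-h\|_K<\eta,\ P_\lambda\in U\}
$$

is negligible. There are three cases.

*Case 1: $h=0$.* By (18) and (19), for small $\eta$ we have $3G_n(\eta M)\le c_0M^2/2$ with probability tending to one. The first inequality in (21) proves the claim.

*Case 2: $h$ is negative at some $(x_0,y_0)\in S$.* The function $h(x_0,\cdot)$ is analytic, nonzero and vanishes at infinity. It is therefore not constant on any interval. So there are nondegenerate compact intervals $I\subset(0,1)$ and $J,J'\subset(1,2)$, and $\eta>0$, with

$$
\sup_{I\times J}h+3\eta\le t:=\inf_{I\times J'}h<0 .
$$

For $\lambda\in E_{h,\eta}$, we have $\sigma(\lambda)\le e^{M(t-2\eta)}$ on $I\times J$, and $\sigma(\lambda)\ge\frac12e^{M(t-\eta)}$ on $I\times J'$. Since $\tau$ is bounded on $I$, it follows that $p_\lambda\le Ce^{-\eta M}$ on $I\times J$.

For some $c>0$, at least $cn$ observations fall in $I\times J$ with probability tending to one. Restrict to this event and sum over the possible index sets of $\lceil cn\rceil$ such observations. Use (20) for the other factors. The bound in (21) becomes

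$$
8^n(Ce^{-\eta M})^{cn}e^{C_1M^2},
$$

which tends to zero because $M\to\infty$ and $M=o(n)$.

*Case 3: $h\ne0$ and $h\ge0$ on $S$.* By analyticity, $h>0$ almost everywhere on $S$. Put

$$
q(x)=\pi_0((3/2,2)\mid x),\qquad q_\eta(x)=\pi_0(\{y\in(1,3/2):h(x,y)>2\eta\}\mid x).
$$

If $\|\lambda/M-h\|_K<\eta$, then

$$
P_\lambda(3/2<Y<2)\le\int_0^1\frac{q(x)}{q(x)+\sigma(\eta M)q_\eta(x)}\,dx .
$$

As $\eta\downarrow0$, $q_\eta(x)$ increases to $\pi_0((1,3/2)\mid x)$ for almost every $x$. This limit is at least $e^{5/8}q(x)$, because $\tau\ge1$ and $(y+\frac12)^2-y^2\ge\frac54$ for $y\ge1$.

Let $M\to\infty$ and then $\eta\downarrow0$. The limit of the integral is at most $1/(1+e^{5/8})<2/5$. So for small $\eta$, the set $E_{h,\eta}$ is eventually empty.

**Step 4: compactness.** Finitely many of the open balls from Step 3 cover the compact set $r\mathbb H_1\subset C(K)$. Their union contains a uniform neighborhood of that set. Together with (22), this shows that $\{P_\lambda\in U\}$ is negligible. ∎

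*Proof of (a).* If $\gamma<1$, use (5) and Theorem 2. If $\gamma>1$, then $G(t)\asymp t^{1-1/\gamma}$ for $t\ge1$. So (18) holds along the full sequence with $M=n^{\gamma/(\gamma+1)}$.

*Proof of (b).* Set $x_0=1$. Choose $t_j$ recursively, so large that $x_j=j!/t_j$ satisfies

$$
x_j\le x_{j-1}/2,\qquad t_j\ge1+\sum_{i<j}t_i,\qquad x_j\Psi(6t_j)\le2^{-j}.
$$

This is possible because $\Psi(t)/t\to0$. Define

$$
\tau(x)=1+\sum_{j\ge1}t_j(1-x/x_j)_+ .
$$

The sum is locally finite on $(0,1)$, so $\tau$ is continuous. On $[x_{j+1},x_j)$ we have $\tau\le2t_j$. Hence $\int_0^1\Psi(3\tau)\le\Psi(3)+1$, and (6) follows from (5).

The $j$th term alone gives $G(t_j)\ge j!/2$. Splitting the integral at $x_j$ gives, for each $u>0$,

$$
G(ut_j)\le u\,j!+1+\sum_{i<j}i!=(u+o(1))\,j! .
$$

So (18) holds with $M=t_j$ along $n_j=\lceil t_j^2/j!\rceil$, and Lemma 4 applies. ∎
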